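\documentclass[11pt]{article}
\usepackage[letterpaper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}

\title{Interactive Verifiable Polynomial Evaluation by Substitution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A user who hands the evaluation of a large polynomial to an untrusted server needs a cheap way to check the answers. Sahraei, Maddah-Ali and Avestimehr showed that this is possible with public coins and information-theoretic soundness. For a polynomial of degree less than $d$ and any fixed $\epsilon>0$, after an initialization of $O(d^{1+\epsilon})$ field operations, each evaluation costs the user $O(d^\epsilon)$ and the server $O(d^{1+\epsilon})$, and takes $O(\log d)$ rounds. We give a short, self-contained proof of their theorem. The user rewrites the polynomial in about $1/\epsilon$ variables and stores its values on a grid. The interaction then moves the input point onto the grid, one coordinate per round. The argument is in the tradition of the sum-check protocol, but it has no sum to check, no interpolation and no repetition. It needs only Horner's rule and the bound on the number of roots of a univariate polynomial. It works over every field and, for fixed $\epsilon$, gives a server complexity of $O(d)$ and a constant number of rounds.
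\end{abstract}

\section{Introduction}
Renting computation from a remote server is useful only if the results can be trusted. A verifiable computing algorithm lets the user (the verifier) check the server (the prover) for much less than the cost of the computation, while adding little to the prover's work. When one function is to be evaluated many times, the verifier may also prepare for the task once, in advance \cite{GGP}.

For polynomial evaluation, Sahraei, Maddah-Ali and Avestimehr \cite{SMA} constructed such an algorithm with no cryptographic assumption. The aim of this paper is to prove their theorem with as little machinery as possible.

\subsection{Setting and Objective.}
\label{sec:objective}
We work in the model of \cite{SMA}. Both parties know a polynomial $f(X)=a_0+a_1X+\cdots+a_{d-1}X^{d-1}$ over a field $\F$. Points $x\in\F$ arrive one at a time. For each of them the prover announces a value and tries to convince the verifier that it equals $f(x)$. A field operation, an equality test, a memory access and the drawing of a random index each cost one unit. For a fixed $\epsilon>0$, the requirements are as follows.
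\begin{itemize}
\item {\bf Efficient initialization}: before any point is known, the verifier builds a look-up table from $f$ at cost $O(d^{1+\epsilon})$.
\item {\bf Super-efficient verifier}: each point costs the verifier $O(d^\epsilon)$.
\item {\bf Efficient prover}: each point costs the honest prover $O(d^{1+\epsilon})$.
\item {\bf Small round complexity}: each point takes $O(\log d)$ rounds.
\item {\bf Completeness}: the honest prover announces $f(x)$ and is always accepted.
\item {\bf (Information-theoretic) soundness}: a prover who announces any other value is rejected with probability at least $\frac12$, whatever its computing power.
\end{itemize}
The main theorem of \cite{SMA} says that all six can be met by a \emph{public-coin} algorithm, one in which the verifier's messages are simply its random choices.

\subsection{Related Work.}
An earlier information-theoretic algorithm \cite{SA} has verifier complexity $O(\sqrt d)$. More recently, Arnon, Chiesa, Fenzi and Yogev \cite{ACFY} showed how to verify a batch of $m$ evaluations in $O(m+d)$ operations. Neither gives $O(d^\epsilon)$ for a single point. We know of three routes that do.

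The first is that of \cite{SMA}, the work closest to ours. Following \cite{FRI}, it repeatedly splits the polynomial into pieces and recombines them by Lagrange interpolation. It stores all possible end results in a table. The guaranteed probability that one run catches a lie tends to zero with $d$, so many runs are made in parallel, and their number is balanced against the size of the table. We keep the idea of tabulating every possible outcome of the interaction. We do without the interpolation, the repetition and the balancing.

The second route goes through the sum-check protocol of Lund, Fortnow, Karloff and Nisan \cite{LFKN}, run by a verifier who can query an encoding of the input \cite{BFLS,GR}. One would interpolate the coefficients of $f$ by a multivariate polynomial, interpolate the powers of $x$ by another, and write $f(x)$ as a sum of values of their product. One would then run sum-check and answer its last query from a table. The observation behind our proof is that this translation into a sum is unnecessary: $f(x)$ is already a single value of a low-degree polynomial whose coefficients are the $a_j$ themselves. Both interpolations, the product and the sum drop out. What remains can be viewed as a degenerate case of sum-check for tensor codes \cite{Meir,RR}, and it is quicker to analyze directly than to derive from that theory.

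The third route needs no prover. Over $\F_q$, Kedlaya and Umans \cite{KU} preprocess $f$ in $d^{1+\epsilon}\log^{1+o(1)}q$ bit operations, after which a value of $f$ costs $\mathrm{polylog}(d)\log^{1+o(1)}q$ bit operations. This is a deeper result. It lifts the problem to the integers and applies several levels of Chinese remaindering, so it also needs access to the representation of field elements.

The individual steps of our proof are all known. The change of variables is the inverse Kronecker substitution, which is used in \cite{KU} and appears in the closing discussion of \cite{SMA}. Evaluating on a grid one variable at a time is standard; see \cite[Lemma 3.10]{BGGKU}. Replacing a coordinate by a random one with the help of a univariate polynomial, and the soundness argument for doing so, come from \cite{LFKN}; compare also the degree-reduction rounds of Shen \cite{Shen}. Our contribution is to show that these steps alone give the theorem. The proof does not rely on any cited result.

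\subsection{Main Results.}
The algorithm has one parameter, its number of rounds $k$.

\begin{theorem}
\label{thm:main}
Let $\F$ be a field and let $d\ge2$ and $k\ge1$ be integers. In the model of Section~\ref{sec:objective}, polynomials of degree less than $d$ over $\F$ have a complete and sound public-coin evaluation algorithm with at most $k$ rounds, whose initialization, verifier and prover complexities are
\[
{\cal C}_{ini}=O\big((4k)^{k+1}d^{1+1/k}\big),\qquad
{\cal C}_{ver}=O\big(kd^{1/k}\big),\qquad
{\cal C}_{pro}=O\big(k2^kd\big).
\]
The implied constants are absolute.
\end{theorem}

For fixed $\epsilon>0$ and $k=\lceil1/\epsilon\rceil$, the three bounds are $O(d^{1+\epsilon})$, $O(d^\epsilon)$ and $O(d)$, and the number of rounds is constant. This gives the main theorem of \cite{SMA}.

\subsection{An Overview of the Algorithm.}
Take $f(X)=a_0+a_1X+a_2X^2+a_3X^3$. Then $f(x)=P(x,x^2)$, where
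\[
P(Y_1,Y_2)=a_0+a_1Y_1+a_2Y_2+a_3Y_1Y_2 .
\]
The verifier has stored the values of $P$ on a grid $S\times S$. The point $(x,x^2)$ is usually off the grid, so the verifier walks to a random grid point along two axis-parallel lines:
\[
(x,x^2)\ \longrightarrow\ (s_1,x^2)\ \longrightarrow\ (s_1,s_2).
\]
Before each step, the prover must state the restriction of $P$ to the line about to be travelled, in agreement with the value it has claimed at the current point. If that value is wrong, then the stated polynomial is wrong, and hence wrong at most of the places where the step can end. The error is thus carried onto the grid, where the table exposes it.

In general there are $k$ variables of degree about $d^{1/k}$ each. A set $S$ that is $2k$ times larger than this degree makes all $k$ steps safe at once. For constant $k$, the grid still has only $O(d)$ points.

\section{Interactive Verifiable Polynomial Evaluation}
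This section describes the algorithm of Theorem~\ref{thm:main}, and the next one analyzes it.

\subsection{Preliminaries.}
Let $n=\lceil d^{1/k}\rceil$ and $N=2kn$. Then $d\le n^k$ and $2\le n\le2d^{1/k}$.

If $|\F|<N$, the verifier tabulates $f$ on all of $\F$ at cost $O(Nd)$. It can then check any announced value by scanning the table at cost $O(N)$, and the theorem holds. From now on we assume $|\F|\ge N$ and fix a public set $S\subseteq\F$ of size $N$.

Write each exponent $j<d$ in base $n$ as $j=j_1+j_2n+\cdots+j_kn^{k-1}$, and define
\[
P(Y_1,\dots,Y_k)=\sum_{j<d}a_j\,Y_1^{j_1}\cdots Y_k^{j_k}.
\]
This polynomial has degree less than $n$ in each variable. Its array of $n^k$ coefficients is that of $f$, padded with zeros. For every $x\in\F$,
\begin{equation}
\label{eqn:kronecker}
f(x)=P(z_1,\dots,z_k),\qquad\text{where } z_1=x \text{ and } z_{i+1}=z_i^{\,n}.
\end{equation}

The only operation we perform on polynomials is to \emph{substitute} a field element for one variable. This divides the number of coefficients by $n$. Each new coefficient is a value of a univariate polynomial of degree less than $n$, so it costs $O(n)$ by Horner's rule.

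\subsection{The Initialization Phase.}
\label{sec:init}
The look-up table holds $P(s_1,\dots,s_k)$ for all $(s_1,\dots,s_k)\in S^k$. The verifier builds it from $P$ in $k$ stages. Stage $i$ substitutes each element of $S$ for $Y_i$ in each polynomial left by the previous stage.

\subsection{The Evaluation Phase.}
\label{sec:evaluation}
The verifier runs Algorithm~\ref{alg:verifier} once. The honest prover announces $v_0=f(x)$ with its first message, and in round $i$ it sends the univariate polynomial
\[
g_i(T)=P(s_1,\dots,s_{i-1},\,T,\,z_{i+1},\dots,z_k).
\]

\begin{algorithm}[ht]
\caption{Verifier's Protocol}
\label{alg:verifier}
\begin{algorithmic}[1]
\Statex {\bf Input:} $x$ and the look-up table.
\State Compute $z_1,\dots,z_k$ and receive the announced value $v_0$.
\For{$i=1,\dots,k$}
\State Receive the $n$ coefficients of a polynomial $\hat g_i$ of degree less than $n$.
\State Reject unless $\hat g_i(z_i)=v_{i-1}$.
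\State Draw $s_i$ uniformly from $S$, send it to the prover, and set $v_i=\hat g_i(s_i)$.
\EndFor
\State Accept if $v_k$ equals the table entry $P(s_1,\dots,s_k)$, and reject otherwise.
\end{algorithmic}
\end{algorithm}

\section{Performance Analysis}
\label{sec:performance}
For $0\le i\le k$, let $p_i=P(s_1,\dots,s_i,z_{i+1},\dots,z_k)$ be the true value after $i$ steps. Then $p_0=f(x)$ by \eqref{eqn:kronecker}, $p_k$ is the table entry that the verifier reads, and
\begin{equation}
\label{eqn:step}
g_i(z_i)=p_{i-1},\qquad g_i(s_i)=p_i\qquad(1\le i\le k).
\end{equation}

\medskip\noindent{\bf Completeness}: With the honest prover, \eqref{eqn:step} shows that $v_i=p_i$ for all $i$ and that every test passes.

\medskip\noindent{\bf (Information-theoretic) soundness}: Suppose $v_0\ne p_0$. Acceptance requires $v_k=p_k$, so there must be a round $i$ in which the test passes, $v_{i-1}\ne p_{i-1}$ and $v_i=p_i$. By \eqref{eqn:step}, in that round
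\begin{equation}
\label{eqn:bad}
\hat g_i(z_i)\ne g_i(z_i)\qquad\text{and}\qquad \hat g_i(s_i)=g_i(s_i).
\end{equation}
Now fix $i$ and condition on everything that happens before $s_i$ is drawn. This determines both $\hat g_i$ and $g_i$. If they differ at $z_i$, their difference is a nonzero polynomial of degree less than $n$, which has fewer than $n$ roots. So \eqref{eqn:bad} has probability less than $n/N=\frac1{2k}$. Summing over the $k$ rounds, the verifier accepts with probability less than $\frac12$. The table holds no secret, so this bound applies to every evaluation, whatever happened in earlier ones.

\medskip\noindent{\bf Computational Complexity of the Initialization}: Stage $i$ produces $N^i$ polynomials with $n^{k-i}$ coefficients each. That is at most $N^k$ coefficients, at cost $O(n)$ apiece. Since $N\le4kd^{1/k}$,
\[
{\cal C}_{ini}=O(knN^k)=O\big((4k)^{k+1}d^{1+1/k}\big).
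\]

\noindent{\bf Computational Complexity of the Verifier}: The verifier computes $k-1$ powers with exponent $n$, makes $2k$ evaluations of polynomials of degree less than $n$, and reads one table entry. Hence
\[
{\cal C}_{ver}=O(kn)=O\big(kd^{1/k}\big).
\]

\noindent{\bf Computational Complexity of the Prover}: Computing $f(x)$ costs $O(d)$. Each $g_i$ is obtained from $P$ by $k-1$ substitutions, at total cost $O(n^k+n^{k-1}+\cdots+n)=O(n^k)$. Hence
\[
{\cal C}_{pro}=O(kn^k)=O\big(k2^kd\big).
\]

\noindent{\bf Round Complexity of the Algorithm}: There are $k$ rounds, and the verifier's messages are exactly its random choices. This completes the proof of Theorem~\ref{thm:main}.\qed

\subsection{The Choice of the Parameter.}
The constant $k=\lceil1/\epsilon\rceil$ is all that the requirements of Section~\ref{sec:objective} call for. Two other choices are of interest as $d\to\infty$. Logarithms are to base $2$.

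The analysis in \cite[Section 3.1]{SMA} lets $\epsilon$ decrease like $1/\log\log d$. Theorem~\ref{thm:main} covers this sharper form too. For $k=\lceil\sqrt{\log d}\,\rceil$, each of $(4k)^{k+1}$, $k2^k$ and $kd^{1/k}$ is at most
\[
2^{O(\sqrt{\log d}\,\log\log d)}=d^{\,o(1/\log\log d)}.
\]

One can instead favor the verifier, with parameters like those of \cite{BFLS}. Fix $\epsilon>0$ and let $k=\lceil\epsilon\log d/(2\log\log d)\rceil$. Then $d^{1/k}\le(\log d)^{2/\epsilon}$, $(4k)^{k+1}=d^{\epsilon/2+o(1)}$ and $k2^k=d^{o(1)}$. All the requirements of Section~\ref{sec:objective} still hold, and the verifier complexity drops to $O((\log d)^{1+2/\epsilon})$.

\section{Discussion: Multivariate Polynomials}
The analysis never uses the relation between the coordinates $z_i$, so it also handles a polynomial $f(X_1,\dots,X_m)$ with a fixed number $m$ of variables and degree less than $d$ in each. Fix $\epsilon>0$, and let $k=\lceil1/\epsilon\rceil$, $n=\lceil d^{1/k}\rceil$ and $N=2mkn$. Writing all $m$ exponents in base $n$ gives a polynomial $P$ in $mk$ variables. Its value at the point with coordinates $x_\ell^{\,n^{i-1}}$, for $1\le\ell\le m$ and $1\le i\le k$, is $f(x_1,\dots,x_m)$.

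If $|\F|\ge N$, we run the same algorithm on $P$ for $mk$ rounds. The initialization costs $O(nN^{mk})$, the verifier $O(n)$ and the prover $O(n^{mk})$. If $|\F|<N$, the verifier tabulates $f$ on $\F^m$ at cost $O(N^md^m)$ and locates an entry, coordinate by coordinate, at cost $O(N)$. In terms of the number of coefficients $D=d^m$, both cases give
\[
{\cal C}_{ini}=O(D^{1+\epsilon}),\qquad{\cal C}_{ver}=O(d^{\epsilon}),\qquad{\cal C}_{pro}=O(D),
\]
with constants that depend on $m$ and $\epsilon$.

\end{document}
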